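# Robust weighted expected residual minimization without compactness: convergence and optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Peng and Zhao [J. Nonlinear Sci. Appl., **10** (2017), 5825–5833] proved that the sample average approximation (SAA) of their robust weighted model for stochastic vector variational inequalities converges on compact feasible sets. We prove convergence of the optimal values on a class of convex sets containing all compact ones and all polyhedra. The mappings are square integrable and affine up to a bounded term that has limits at infinity. No coercivity, monotonicity or existence of a minimizer is needed. In contrast, convergence can fail on the product of any non-polyhedral closed convex cone with a suitable half-space. For bounded affine data with $m$ criteria on a polyhedron, an error $\varepsilon$ in the optimal value has probability at most $C\varepsilon^{-\nu}\exp(-cN\varepsilon^{\gamma})$, where $N$ is the sample size and the constants depend on the problem. Here $\gamma=2$ for $m=1$, $\gamma=3$ for $m=2$, and $\gamma=4$ for $m\geq3$. Each exponent is best possible.

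*Keywords:* Expected residual minimization, stochastic vector variational inequalities, unbounded feasible set, convergence rate.

*2020 MSC:* 90C33, 90C15.

## 1. Introduction

Vector variational inequalities, which go back to Giannessi [9], describe equilibria with several criteria. When the data are random, one point rarely solves every realization, and a deterministic substitute has to be chosen. Expected residual minimization (ERM) was proposed by Chen and Fukushima [3] and developed for variational inequalities in [4, 11]. For stochastic vector variational inequalities (SVVI), see [5, 22]. Zhao, Peng and Zhao [21] minimized the worst expected residual over all weightings of the criteria. For a compact feasible set and Lipschitz mappings they proved that the SAA converges, and does so exponentially fast under moment generating function conditions.

Compactness excludes complementarity problems. On unbounded sets one usually secures bounded level sets, for instance through the stochastic $R_0$ property of Fang, Chen and Fukushima [7], or regularizes a convex model, as in Zhang and Chen [20]. Epi-convergence [1] locates cluster points of SAA solutions, but does not by itself give convergence of optimal values. General finite-sample results rely on uniform deviation bounds [12, 13] or on convexity [10, 14]. The closest results without coercivity known to us are those of Telgarsky [17] and Telgarsky, Dudík and Schapire [18] on unregularized linear classification. They concern a single convex risk, whereas the present objective is a maximum of nonconvex ones.

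In this paper we remove compactness from the convergence theorems of [21] for the optimal value, without putting coercivity in its place. Theorems 3.2 and 3.3 treat sets that are polyhedral outside a ball and square integrable mappings that are affine up to a bounded term with limits at infinity. This includes the setting of [21]. Their conclusions about solution sets also need one bounded level set of the true objective. Theorem 3.5 shows that polyhedrality cannot be dropped. For bounded affine data on a polyhedron, Theorems 4.1 and 4.5 determine the worst-case power of $\varepsilon$ in the exponential rate. Up to factors $N^{o(1)}$, the worst-case error of the optimal value is $N^{-1/2}$ for one criterion, $N^{-1/3}$ for two, and $N^{-1/4}$ for three or more.

Three ideas are borrowed. Unbounded sequences are described as in the astral space of Dudík, Schapire and Telgarsky [6]. Finite families of minorants go back to Wald [19]. The splitting into a part that vanishes at infinity and a coercive part, used in Lemma 4.3, has convex precedents in [6, 17, 18].

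## 2. Preliminary

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $b_+=\max\{b,0\}$, and $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$. We write $Qf=\int f\,dQ$. Fix $\alpha>0$. For a closed convex set $Z\subset\mathbb R^n$ containing $0$, put
$$h_Z(v):=\max_{z\in Z}\Big\{v^Tz-\frac\alpha2\|z\|^2\Big\}.$$
The regularized gap function [8] of a mapping $F$ on a closed convex set $S$ is $x\mapsto h_{x-S}(F(x))$.

**Lemma 2.1.** *The function $h_Z$ is convex, and $\sqrt{h_Z}$ is Lipschitz with constant $1/\sqrt{2\alpha}$. The maximizer $z$ for $v$ satisfies*
$$\|z\|\le\frac{\|v\|}{\alpha},\qquad \frac\alpha2\|z\|^2\le h_Z(v)\le\frac{\|v\|^2}{2\alpha}.$$

*Proof.* Convexity and the last inequality are clear. The optimality condition tested at $0$ gives $v^Tz\ge\alpha\|z\|^2$, and the other two inequalities follow. By strong concavity,
$$h_Z(v+e)\le h_Z(v)+e^Tz+\frac{\|e\|^2}{2\alpha}\le\Big(\sqrt{h_Z(v)}+\frac{\|e\|}{\sqrt{2\alpha}}\Big)^2.\qquad\square$$

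In all counterexamples we take $\alpha=1$; for other values, multiply $F$ by $\alpha$. The gap function is additive over products of sets. A free coordinate whose component of $F$ is $b$ contributes $b^2/2$. A coordinate restricted to $\mathbb R_+$, with value $a$, contributes $\chi(a,b)/2$, where
$$\chi(a,b):=b^2-(b-a)_+^2,\qquad \chi(a,-b)\ge\chi(0,-b)=b_+^2. \tag{2.1}$$

Write $(c_1,\dots,c_r)\succeq0$ if all entries vanish or the first nonzero entry is positive. Call $t\in\mathbb R^r$ *$k$-separated* if $t_l>kt_{l+1}$ for $1\le l\le r$, where $t_{r+1}:=1$.

**Lemma 2.2.** *Let $Q$ be a probability measure and $v_j,w_{j1},\dots,w_{jr}\in L^2(Q;\mathbb R^n)$ for $1\le j\le m$. Suppose that $Q$-almost everywhere*
$$(-w_{j1}^Tz,\dots,-w_{jr}^Tz)\succeq0\quad\text{for all }z\in Z\text{ and all }j. \tag{2.2}$$
*Let $Z_j$ be the random set $\{z\in Z:w_{jl}^Tz=0\text{ for all }l\}$. Then for each $k\ge1$ there is a $k$-separated $t$ with*
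$$Qh_Z\Big(v_j+\sum_lt_lw_{jl}\Big)\le Qh_{Z_j}(v_j)+\frac1k\quad\text{for all }j.$$

*Proof.* Put $Z_j^l=\{z\in Z:w_{j1}^Tz=\dots=w_{jl}^Tz=0\}$. By (2.2), $w_{jl}^Tz\le0$ on $Z_j^{l-1}$. Hence, for any $v$, the quantity $h_{Z_j^{l-1}}(v+tw_{jl})$ is nonincreasing in $t\ge0$ and lies between $h_{Z_j^l}(v)$ and $\|v\|^2/(2\alpha)$.

Its maximizers $z_t$ are bounded by Lemma 2.1, and $0\le-tw_{jl}^Tz_t\le\|v\|^2/(2\alpha)$. So their cluster points as $t\to\infty$ lie in $Z_j^l$, and the quantity tends to $h_{Z_j^l}(v)$. This also proves measurability, by induction on $l$. Using dominated convergence, choose $t_r,t_{r-1},\dots,t_1$ in this order, each large enough to be separated from the previous one and to cause an error at most $1/(kr)$. □

A *frame* is an orthonormal list $d=(d_1,\dots,d_r)$ with $0\le r\le n$. For a frame $d$ and $\bar x\perp d$, define the decreasing sets
$$U_k(d,\bar x):=\Big\{y+\sum_lt_ld_l:\ y\perp d,\ \|y-\bar x\|<\frac1k,\ t\text{ is }k\text{-separated}\Big\}.$$
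If $x_k\in U_k(d,\bar x)$ for all $k$, then
$$a^Tx_k\to a^T\bar x\ \text{ if }a\perp d,\qquad a^Tx_k\to\pm\infty\ \text{ otherwise}, \tag{2.3}$$
with the sign of the first nonzero $a^Td_l$. The next lemma is a form of the compactness of astral space [6]. We include a proof.

**Lemma 2.3.** *Choose one set $U_k(d,\bar x)$ for every pair $(d,\bar x)$. Then finitely many of the chosen sets cover $\mathbb R^n$. Moreover, every sequence has a subsequence with $x_k\in U_k(d,\bar x)$ for some pair.*

*Proof.* If there is no finite cover, the complements of the chosen sets belong to an ultrafilter. Take limits along it. Given $d_1,\dots,d_l$, let $y_l(x)$ be the projection of $x$ onto their orthogonal complement, with $y_0(x)=x$. If $\lim\|y_l\|<\infty$, stop and set $r=l$, $\bar x=\lim y_l$. Otherwise set $d_{l+1}=\lim y_l/\|y_l\|$.

For $l\le r$, the coordinates $t_l=d_l^Tx$ satisfy $t_l\to\infty$ and $\|y_l\|/t_l\to0$. Thus every $U_k(d,\bar x)$ belongs to the ultrafilter, a contradiction.

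If the second assertion failed, we could choose for each pair a set containing only finitely many terms of the sequence, contradicting the first. □

## 3. Robust weighted expected residual minimization model on unbounded sets

Let $S\subset\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector with law $P$. Given mappings $F_1,\dots,F_m$, the SVVI asks for $x\in S$ such that, almost surely, no $y\in S$ satisfies $(y-x)^TF_j(x,\xi)<0$ for every $j$. Let $\Lambda$ be the unit simplex of $\mathbb R^m$, and put
$$\phi(x,\lambda,\xi):=h_{x-S}\Big(\sum_j\lambda_jF_j(x,\xi)\Big),\qquad \phi_j(x,\xi):=h_{x-S}(F_j(x,\xi)).$$
The model of [21] and its SAA are
$$\theta^*:=\inf_{x\in S}\tau(x),\qquad \tau(x):=\max_{\lambda\in\Lambda}P\phi(x,\lambda,\cdot),$$
$$\theta_N:=\inf_{x\in S}\tau_N(x),\qquad \tau_N(x):=\max_{\lambda\in\Lambda}P_N\phi(x,\lambda,\cdot),$$
where $P_N$ is the empirical measure of independent copies $\xi^1,\dots,\xi^N$ of $\xi$. The solution sets $S^*$ and $S_N^*$ may be empty. Since $\phi$ is convex in $\lambda$,
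$$\tau(x)=\max_jP\phi_j(x,\cdot),\qquad \tau_N(x)=\max_jP_N\phi_j(x,\cdot).$$

We use the following assumptions.

**(H1)** There is a polyhedron $\bar S\supset S$ such that $\bar S\setminus S$ is bounded.

**(H2)** $F_j(x,\xi)=M_j(\xi)x+G_j(x,\xi)$, where $M_j$ and $G_j(x,\cdot)$ are measurable, and $\|M_j(\xi)\|,\|G_j(x,\xi)\|\le\kappa(\xi)$ for all $x\in S$, with $\mathbb E[\kappa^2(\xi)]<\infty$.

**(H3)** For each $\xi$, the sequence $G_j(x_k,\xi)$ converges whenever $x_k\in S$ and $a^Tx_k$ has a limit in $[-\infty,\infty]$ for every $a\in\mathbb R^n$.

Condition (H3) implies continuity in $x$. So $\tau$ and $\tau_N$ are finite and continuous, and infima over subsets of $S$ are measurable.

For compact $S$, (H1) holds and (H3) is just continuity. Hence the assumptions of [21, Theorem 3.4] imply (H1)–(H3) with $M_j=0$, after a null set is discarded. On unbounded sets, (H3) admits terms independent of $x$, continuous terms with a limit as $\|x\|\to\infty$, and saturating terms such as $c(\xi)\arctan(u(\xi)^Tx)$.

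In this setting $\sup_S|\tau_N-\tau|$ may be infinite. The following lemma replaces the uniform law of large numbers.

**Lemma 3.1.** *Assume* (H1)–(H3). *Let $Y\subset S$ be closed with $S\setminus Y$ bounded, and let $\vartheta<\inf_Y\tau$. Then there are finitely many bounded measurable functions $\ell_i$ with $P\ell_i>\vartheta$ such that every $x\in Y$ satisfies $\phi_j(x,\cdot)\ge\ell_i$ for some $i$ and $j$.*

*Proof.* Fix $(d,\bar x)$ and put
$$Y_k=Y\cap U_k(d,\bar x),\qquad \ell_{jk}=\min\Big\{k,\inf_{x\in Y_k}\phi_j(x,\cdot)\Big\}.$$
By Lemma 2.3, it suffices to find $k$ such that $Y_k=\emptyset$ or $P\ell_{jk}>\vartheta$ for some $j$. Suppose there is none. Then the increasing limits $\psi_j=\lim_k\ell_{jk}$ satisfy $P\psi_j\le\vartheta$ for all $j$. If $r=0$, then $\bar x\in Y$ and $\psi_j=\phi_j(\bar x,\cdot)$, a contradiction. So let $r\ge1$.

Write $\bar S=\{x:s_i(x)\ge0,\ i\le p\}$ with $s_i(x)=a_i^Tx-b_i$, and let $J=\{i:a_i\perp d\}$. The sets $Y_k$ are nonempty, so (2.3) gives $s_i(\bar x)\ge0$ for $i\in J$ and $\inf_{U_k}s_i\to+\infty$ for $i\notin J$. By (H3), applied to interlaced sequences, $G_j(x_k,\xi)$ has the same limit $\bar G_j(\xi)$ along all sequences $x_k\in Y_k$. Put
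$$Z=\{z:a_i^Tz\le s_i(\bar x),\ i\in J\},\qquad v_j=M_j\bar x+\bar G_j,\qquad w_{jl}=M_jd_l.$$

Fix $j$ and $\xi$ with $\psi_j(\xi)<\infty$, and choose $x_k\in Y_k$ with $\phi_j(x_k,\xi)\to\psi_j(\xi)$. Let $z\in Z$ and $0<\rho<1$. For large $k$ we have $\rho a_i^Tz\le s_i(x_k)$ for all $i$. This is clear if $i\notin J$ or $a_i^Tz\le0$, and otherwise it follows from $\rho a_i^Tz<s_i(\bar x)=\lim s_i(x_k)$.

Thus $x_k-\rho z\in\bar S$. As $\|x_k\|\to\infty$, this point eventually lies in $S$. Therefore
$$\phi_j(x_k,\xi)\ge\rho\sum_l(d_l^Tx_k)\,w_{jl}^Tz+\rho v_j^Tz-\frac{\alpha\rho^2}2\|z\|^2+o(1).$$
The left side is bounded, which proves (2.2) almost everywhere. Taking $z\in Z_j$ and letting $\rho\uparrow1$ gives $\psi_j\ge h_{Z_j}(v_j)$.

Lemma 2.2 now provides points $x_k'=\bar x+\sum_lt_ld_l\in U_k(d,\bar x)$ with
$$Ph_Z(M_jx_k'+\bar G_j)\le\vartheta+1/k\quad\text{for all }j.$$
For large $k$ these points lie in $\bar S$, hence in $Y$. Also $x_k'-S\subset Z$, because $s_i(x_k')=s_i(\bar x)$ for $i\in J$. Finally, $G_j(x_k',\cdot)\to\bar G_j$ in $L^2(P)$ by dominated convergence. Lemma 2.1 and Minkowski's inequality yield $\limsup_k\tau(x_k')\le\vartheta$, a contradiction. □

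We first treat almost sure convergence.

**Theorem 3.2.** *Assume* (H1)–(H3).

(i) *With probability one, $\theta_N\to\theta^*$. Moreover, for every $\varepsilon>0$ there are $C(\varepsilon),\beta(\varepsilon)>0$ with*
$$\operatorname{Prob}\{\theta_N\le\theta^*-\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}\quad\text{for all }N.$$

(ii) *Suppose that $\{x\in S:\tau(x)\le\vartheta_0\}$ is bounded for some $\vartheta_0>\theta^*$. Then $S^*\neq\emptyset$ and, with probability one, $S_N^*\ne\emptyset$ for large $N$ and $\mathbb D(S_N^*,S^*)\to0$.*

*Proof.* In the setting of Lemma 3.1, $\inf_Y\tau_N\ge\min_iP_N\ell_i$. Hoeffding's inequality gives $C,\beta>0$ with
$$\operatorname{Prob}\{\inf_Y\tau_N\le\vartheta\}\le Ce^{-N\beta}. \tag{3.1}$$
With $Y=S$ this is the bound in (i), and the Borel–Cantelli lemma gives $\liminf\theta_N\ge\theta^*$. The strong law of large numbers, applied at each point of a minimizing sequence, gives $\limsup\theta_N\le\theta^*$.

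In (ii), $S^*$ is nonempty and compact. For $Y=\{x\in S:\operatorname{dist}(x,S^*)\ge\varepsilon/2\}$, compactness of the level set gives $\inf_Y\tau>\theta^*$. Choose $\vartheta$ strictly between these values, and $x^*\in S^*$. On the event
$$\tau_N(x^*)<\vartheta<\inf_Y\tau_N, \tag{3.2}$$
the function $\tau_N$ attains its minimum, and all minimizers lie in the bounded set $S\setminus Y$. By (3.1) and the strong law, almost surely (3.2) holds for all large $N$. □

A pointwise light-tail condition makes both conclusions exponential.

**Theorem 3.3.** *Assume* (H1)–(H3). *Suppose that for every $x\in S$ and every $j$ there is $t>0$ with $\mathbb E[e^{t\phi_j(x,\xi)}]<\infty$. Then for every $\varepsilon>0$ there are $C(\varepsilon),\beta(\varepsilon)>0$ with*
$$\operatorname{Prob}\{|\theta_N-\theta^*|\ge\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}\quad\text{for all }N.$$
*Under the hypothesis of Theorem* 3.2(ii), *a bound of the same form holds for the probability that $S_N^*=\emptyset$ or $\mathbb D(S_N^*,S^*)\ge\varepsilon$.*

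*Proof.* By Chernoff's bound, $\operatorname{Prob}\{\tau_N(x)\ge\vartheta\}$ decays exponentially whenever $\tau(x)<\vartheta$. For the first claim, apply this at a point with $\tau(x)<\theta^*+\varepsilon$ and use Theorem 3.2(i). For the second, apply it at $x^*$ and use (3.1) and (3.2). □

For compact $S$ these results contain Theorems 3.4 and 3.5 of [21] and the first assertion of its Theorem 3.6, with no Lipschitz condition. In that case the argument is the classical one of [19]. The new content is the unbounded case, where the additional hypotheses cannot simply be omitted.

**Example 3.4.** (a) Let $S=\mathbb R$, $m=1$ and $F_1=1+\cos(\xi x)$, with $\xi$ uniform on $[0,1]$. This mapping is bounded and Lipschitz but violates (H3). Jensen's inequality gives $\theta^*>0$. The samples are almost surely rationally independent, so $\theta_N=0$ by Kronecker's approximation theorem.

(b) Let $S=\mathbb R^2\times\mathbb R_+$, $m=1$ and $F_1=(0,0,\xi x_1-x_2)$, with $\xi$ uniform on $[1,2]$. Then $0\in S^*\subset\{x:x_2\le x_1\}$, whereas $S_N^*$ contains the ray through $(1,\min_i\xi^i,0)$. So $\mathbb D(S_N^*,S^*)=\infty$ almost surely, although (H1)–(H3) hold.

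The next theorem shows the role of (H1).

**Theorem 3.5.** *Let $K\subset\mathbb R^{n'}$ be a closed convex cone and $S=K\times\mathbb R^{n'}\times\mathbb R_+$. Then $\theta_N\to\theta^*$ almost surely for all affine mappings with bounded random coefficients if and only if $K$ is polyhedral. If it is not, there are such data with $m=1$, $\theta^*>0$ and $\theta_N=0$ for every sample.*

*Proof.* Sufficiency follows from Theorem 3.2. Suppose that $K$ is not polyhedral. Its intersection with the orthogonal complement of its lineality space has a compact base with infinitely many extreme points. The exposed points of a compact convex set are dense in its extreme points [15, Theorem 18.6]. So this pointed cone has distinct exposed rays spanned by unit vectors $x_k\to\bar x$, with $x_k\ne\bar x$. Suitably scaled exposing vectors $y_k$ satisfy
$$y_k^Tx\ge0\ \ (x\in K),\qquad y_k^Tx_k=0,\qquad y_k^T\bar x=1.$$
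In particular $\|y_k\|\to\infty$. By Lemma 2.3 we may assume $y_k\in U_k(d,\bar y)$ with $r\ge1$. By (2.3), $\bar x\perp d$, $\bar y^T\bar x=1$, and $(d_1^Tx,\dots,d_r^Tx)\succeq0$ on $K$. Put
$$X_0=\Big\{x\in K:\|x-\bar x\|\le\frac1{4\|\bar y\|}\Big\},\qquad X_l=\{x\in X_{l-1}:d_l^Tx=0\}.$$
These compact sets contain $\bar x$, and $d_l^Tx\ge0$ on $X_{l-1}$. Hence for every $i\ge0$ there is $L_i\ge1$ with
$$\operatorname{dist}(x,X_l)\le2^{-i-4}r^{-2}+L_id_l^Tx\qquad(x\in X_{l-1},\ 1\le l\le r). \tag{3.3}$$

Let $\xi=(l,i)$ with probability $\frac3{4r}4^{-i}$, for $1\le l\le r$ and $i\ge0$. Put $A_\xi(t)=t_{l+1}-t_l/(2rL_i)$ if $l<r$, and $A_\xi(t)=5-t_r$ if $l=r$. For $(x,t,v)\in S$ define
$$F_1=\Big(\bar y+\sum_{l\le r}t_ld_l,\ \ x-\bar x,\ \ -A_\xi(t)\Big).$$
Take $x=x_k$, $t_l=d_l^Ty_k$ and $v=0$. The first block of $F_1$ is $y_k+o(1)$, and $h_{x_k-K}(y_k)=0$. For each fixed $\xi$, eventually $A_\xi(t)\le0$. By Lemma 2.1 and (2.1), the residual tends to $0$ for every $\xi$, so $\theta_N=0$.

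Suppose that $\theta^*=0$. Then some feasible point satisfies $x\in X_0$, $\mathbb E[A_\xi(t)_+^2]<3/(4r)$ and $\tau<1/32$. Consequently $A_{(l,i)}(t)\le2^i$ for all $l,i$, and in particular $t_r\ge4$.

Proceed downward in $l$. Choosing $i$ with $2^{i+1}\le t_{l+1}<2^{i+2}$, we obtain $t_l\ge rL_it_{l+1}$. The vectors $y^{(l)}=\sum_{h\ge l}t_hd_h$ therefore satisfy $\|y^{(l+1)}\|\le rt_{l+1}$, and (3.3) gives
$$\min_{x'\in X_{l-1}}(y^{(l)})^Tx'\ \ge\ \min_{x'\in X_l}(y^{(l+1)})^Tx'-\frac1{4r}\qquad(l<r).$$
For $l=r$ the left side is nonnegative. Since $\bar y^Tx\ge3/4$, it follows that $(\bar y+y^{(1)})^Tx\ge1/2$. As $\|x\|\le2$, the test vector $z=x/8\in x-K$ gives $\tau\ge1/32$, a contradiction. □

## 4. Optimal exponential convergence rates

In this section we assume the following.

**(H4)** $S$ is a polyhedron and $F_j(x,\xi)=M_j(\xi)x+q_j(\xi)$, with measurable coefficients and $\|M_j(\xi)\|,\|q_j(\xi)\|\le\kappa$ for a constant $\kappa$.

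The letters $C,c$ denote positive constants that depend only on $S,\alpha,\kappa,m$ and the law of the data. They may change from line to line unless they carry a subscript. Put
$$\gamma:=\min\{m,3\}+1.$$

**Theorem 4.1.** *Under* (H4) *there are $C,c,\nu>0$ such that*
$$\operatorname{Prob}\{|\theta_N-\theta^*|\ge\varepsilon\}\le C\varepsilon^{-\nu}e^{-cN\varepsilon^\gamma}\qquad(N\ge1,\ 0<\varepsilon\le1).$$
*In particular, $|\theta_N-\theta^*|=O((\ln N/N)^{1/\gamma})$ with probability one.*

The proof rests on three lemmas. Write $S=\{x:s_i(x)\ge0,\ i\le p\}$ with $s_i(x)=a_i^Tx-b_i$ and $\|a_i\|=1$. Define
$$I(x)=\{i:s_i(x)=0\},\qquad T_I=\{z:a_i^Tz\le0,\ i\in I\},$$
$$\Delta_j(x,\xi)=\max\{F_j(x,\xi)^Tz:z\in T_{I(x)},\ \|z\|\le1\}.$$
For a probability measure $Q$, let $\theta(Q)=\inf_{x\in S}\max_jQ\phi_j(x,\cdot)$. A maximum over an empty index set is $0$.

The first lemma moves a point toward nearby faces of $S$.

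**Lemma 4.2.** *There are $c_0,C>0$ and $\delta_0\in(0,1/2]$ such that, for every $x\in S$ and $0<\delta\le\delta_0$, some $y\in S$ satisfies*
$$\phi_j(y,\xi)+c_0\delta\Delta_j(y,\xi)\le\phi_j(x,\xi)+C\delta\big(1+\phi_j(x,\xi)\big)\quad\text{for all }j,\xi.$$

*Proof.* Write $S=\operatorname{conv}\{u_1,\dots,u_L\}+\operatorname{cone}\{w_1,\dots,w_{L'}\}$. The numbers $s_i(u_l)$ and $a_i^Tw_l$ are nonnegative. Let $c_0>0$ be a lower bound for the positive ones, and let $\delta_0=1/(2L)$. Given a corresponding representation $x=\sum\beta_lu_l+\sum\beta_l'w_l$, put
$$\sigma=\sum_l(\beta_l-\delta)_+\in[1-L\delta,1],\qquad y=\frac1\sigma\sum_l(\beta_l-\delta)_+u_l+\sum_l(\beta_l'-\delta)_+w_l.$$
Then $y\in S$ and $\|y-x\|\le C\delta$. If $s_i(y)>0$, some generator contributing positively to $s_i(y)$ has had its coefficient lowered by the full amount $\delta$. Hence
$$s_i(y)\le s_i(x)/\sigma-c_0\delta\qquad(i\notin I(y)).$$

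Quadratic programming duality gives
$$h_{x-S}(v)=\min_{\mu\ge0}\Big\{\sum_i\mu_is_i(x)+\frac1{2\alpha}\Big\|v-\sum_i\mu_ia_i\Big\|^2\Big\}.$$
Let $\mu$ be optimal for $v=F_j(x,\xi)$. Then $\varrho:=\|v-\sum\mu_ia_i\|\le\sqrt{2\alpha\phi_j(x,\xi)}$. Using the same $\mu$ at $y$, we obtain
$$\phi_j(y,\xi)\le\frac1\sigma\sum_i\mu_is_i(x)-c_0\delta\sum_{i\notin I(y)}\mu_i+\frac{(\varrho+C\delta)^2}{2\alpha},$$
$$\Delta_j(y,\xi)\le\sum_{i\notin I(y)}\mu_i+\varrho+C\delta.$$
Add $c_0\delta$ times the second inequality to the first, and use $1/\sigma\le1+2L\delta$. □

The second lemma shows that residuals can be truncated at a level determined by the $\Delta_j$, however large the point is.

**Lemma 4.3.** *There are a set $\Xi_0$ with $P(\Xi_0)=1$, a finite family $\mathcal B$ of sets of positive probability, and $C_0>0$ with the following property. Let $\mathcal Q$ be the class of probability measures $Q$ with $Q(\Xi_0)=1$ and $Q(B)\ge P(B)/2$ for all $B\in\mathcal B$. Then for $Q,Q'\in\mathcal Q$ and $y\in S$,*
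$$\theta(Q')\le\max_jQ'\min\{\phi_j(y,\cdot),C_0R^2\},\qquad R:=1+\max_jQ\Delta_j(y,\cdot).$$

*Proof.* *Step 1: choice of $\Xi_0$ and $\mathcal B$.* For index sets $I\subset J\subset\{1,\dots,p\}$, call a frame $d$ admissible if

(a) $a_i\perp d$ for $i\in J$;

(b) $(a_i^Td_1,\dots,a_i^Td_r)\succeq0$ for all $i$;

(c) almost surely, $(-z^TM_jd_1,\dots,-z^TM_jd_r)\succeq0$ for all $z\in T_I$ and all $j$.

The empty frame is admissible. For each pair $(I,J)$ fix a longest admissible frame. Let $\Xi_0$ be a set of full measure on which (c) holds for all these frames.

For a given pair and $e\perp d$, put
$$\sigma_0(e)=\max_{i\in J}|a_i^Te|+\max_{i:\,a_i\perp d}(-a_i^Te)_+,$$
$$\sigma_j(e,\xi)=\max\{z^TM_j(\xi)e:\ z\in T_I,\ \|z\|\le1,\ z^TM_j(\xi)d_l=0\text{ for all }l\}.$$
These functions are nonnegative, positively homogeneous, and Lipschitz in $e$ uniformly in $\xi$. Each $\sigma_j$ is upper semicontinuous in the matrix $M_j$, hence measurable.

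If they all vanished almost surely at a unit vector $e$, then $(d,e)$ would be a longer admissible frame. By compactness of the unit sphere of $d^\perp$, there are therefore $c>0$ and finitely many sets $B$ of positive probability such that every $e\perp d$ satisfies
$$\sigma_0(e)\ge c\|e\|,\quad\text{or}\quad\sigma_j(e,\cdot)\ge c\|e\|\text{ on }B\text{ for some }j\ge1\text{ and some }B. \tag{4.1}$$
Let $\mathcal B$ collect these sets over all pairs.

*Step 2: choice of the pair.* Take $I=I(y)$. For any $J\supset I$, let $e$ be the projection of $y$ onto the corresponding $d^\perp$. If $a_i\perp d$, then $a_i^Te=s_i(y)+b_i\ge b_i$. So $\sigma_0(e)\le C+\max_{i\in J}s_i(y)$. Also $\sigma_j(e,\xi)\le\Delta_j(y,\xi)+\kappa$. Integrating (4.1) with respect to $Q$ gives
$$\|e\|\le C_1\Big(R+\max_{i\in J}s_i(y)\Big),$$
with $C_1$ independent of $y$, $J$ and $Q$.

Let $A=2+\kappa(1+2C_1)/\alpha$. One of the $p+1$ intervals $(A^hR,A^{h+1}R]$, $0\le h\le p$, contains no $s_i(y)$. For this $h$, choose $J=\{i:s_i(y)\le A^hR\}$. Then
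$$\|M_je+q_j\|\le\alpha A^{h+1}R,\qquad s_i(y)>A^{h+1}R\quad(i\notin J). \tag{4.2}$$

*Step 3: passage to infinity.* Let $Z=\{z:a_i^Tz\le s_i(y),\ i\in J\}\subset T_I$. By (c), Lemma 2.2 applies to $Q'$, $v_j=F_j(y,\cdot)$ and $w_{jl}=M_jd_l$. By (b), the resulting points $x_k=y+\sum_lt_ld_l$ lie in $S$ for large $k$. By (a), $x_k-S\subset Z$. Hence
$$\theta(Q')\le\max_jQ'h_{Z_j}(v_j).$$
On $Z_j$ we have $v_j^Tz=(M_je+q_j)^Tz$. By Lemma 2.1 and (4.2), $h_{Z_j}(v_j)\le\alpha A^{2p+2}R^2/2$, and the maximizer has norm at most $A^{h+1}R$. By (4.2) again, this maximizer lies in $y-S$. So $h_{Z_j}(v_j)\le\phi_j(y,\cdot)$ as well. □

The number of criteria enters through the third lemma. Let $\mathcal E$ be the family of sets $\{\xi:\phi_j(y,\xi)>u\}$ with $j\le m$, $y\in S$ and $u\in\mathbb R$.

**Lemma 4.4.** *There are $\varepsilon_0,C>0$ with the following property. Let $Q,Q'\in\mathcal Q$, $0<\varepsilon\le\varepsilon_0$ and $\eta=\varepsilon^\gamma$. If*
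$$Q'(E)\le Q(E)+\sqrt{\eta Q(E)}+\eta\quad\text{for all }E\in\mathcal E, \tag{4.3}$$
*then $\theta(Q')\le\theta(Q)+C\varepsilon$.*

*Proof.* Write $\theta=\theta(Q)$, $f_j(x)=Q\phi_j(x,\cdot)$ and $D_j(x)=Q\Delta_j(x,\cdot)$. The data are bounded, so $\theta\le C$. Take $\varepsilon_0\le\delta_0/2$, and choose $x_0\in S$ with $\max_jf_j(x_0)\le\theta+\varepsilon$.

For $k\ge1$, as long as $\delta_k:=2^k\varepsilon\le\delta_0$, obtain $x_k$ from $x_{k-1}$ by Lemma 4.2 with $\delta=\delta_k$. Since $\delta_1+\dots+\delta_k\le2\delta_k\le1$, iteration gives a constant $C_2$ with
$$f_j(x_k)+c_0\delta_kD_j(x_k)\le\theta+C_2\delta_k, \tag{4.4}$$
$$f_j(x_k)\le f_j(x_{k-1})+C_2\delta_k, \tag{4.5}$$
$$\phi_j(x_k,\cdot)\le\phi_j(x_1,\cdot)+C_2\delta_k\big(1+\phi_j(x_1,\cdot)\big). \tag{4.6}$$
In particular $D_j(x_k)\le C/\delta_k$, so $R:=1+\max_jD_j(x_1)\le C/\varepsilon$. Apply Lemma 4.3 at $x_1$ and integrate (4.3) over $u\in[0,C_0R^2]$. This gives
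$$\theta(Q')\le\max_j\big\{f_j(x_1)+\sqrt\eta\,W_j\big\}+C_0\eta R^2, \tag{4.7}$$
where
$$W_j:=\int_0^{C_0R^2}\sqrt{Q\{\phi_j(x_1,\cdot)>u\}}\,du\le CR$$
by Markov's inequality.

*Case $m\ge3$.* Here $\eta=\varepsilon^4$, and the claim follows from (4.4), (4.7) and $R\le C/\varepsilon$.

*Case $m=1$.* Since $f_1(x_1)\ge\theta$, (4.4) gives $R\le C$. So $\eta=\varepsilon^2$ suffices.

*Case $m=2$.* Here $\eta=\varepsilon^3$, so $\eta R^2\le C\varepsilon$. Number the criteria so that $R=1+D_2(x_1)$. If $\varepsilon_0$ is small, (4.4) gives
$$f_2(x_1)+\sqrt\eta\,W_2\le\theta+C\varepsilon-2c_0\varepsilon(R-1)+C\varepsilon^{3/2}R\le\theta+C\varepsilon.$$
It remains to prove $W_1\le C\sqrt R$.

Choose a constant $t_0>\max\{1,3C_2/c_0\}$ so large that $D_2(x_k)\le t_0$ at the last index $k$. This is possible because $\delta_k>\delta_0/2$ there. Let $t_0\le t<R-1$, and let $k\ge1$ be the first index with $D_2(x_k)\le t$. Then $k\ge2$ and $D_2(x_{k-1})>t$, so $\delta_k\le C/t$. By (4.4) and (4.5),
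$$f_2(x_k)\le\theta+(3C_2-c_0t)\delta_{k-1}<\theta.$$
Hence $f_1(x_k)\ge\theta$, and (4.4) gives $D_1(x_k)\le C_2/c_0\le t$.

Apply Lemma 4.3 at $x_k$ with $Q'=Q$. Since $f_2(x_k)<\theta$, the maximum there is attained at $j=1$. Together with (4.6), this yields
$$\theta\le Q\min\{\phi_1(x_k,\cdot),4C_0t^2\}\le Q\min\{\phi_1(x_1,\cdot),4C_0t^2\}+C/t.$$
Also $f_1(x_1)\le\theta+C_2\delta_1\le\theta+C/t$. Subtracting, we find $Q(\phi_1(x_1,\cdot)-4C_0t^2)_+\le C/t$, and therefore
$$Q\{\phi_1(x_1,\cdot)>5C_0t^2\}\le Ct^{-3}.$$
For $0<u\le C_0R^2$, the number $t=\sqrt{u/(5C_0)}$ either lies in $[t_0,R-1)$ or is less than $t_0$. In both cases $Q\{\phi_1(x_1,\cdot)>u\}\le Cu^{-3/2}$. Integration gives $W_1\le C\sqrt R$. □

*Proof of Theorem 4.1.* We use two known facts.

First, the fibers of a semialgebraic set form a Vapnik–Chervonenkis class [16]. The set $\{(M,q,y,u):y\in S,\ h_{y-S}(My+q)>u\}$ is a projection of a semialgebraic set, hence semialgebraic. So $\mathcal E$ has finite VC dimension $V$.

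Second, for a class of VC dimension $V$, the inequalities
$$P(E)-P_N(E)\le\sqrt{\eta P(E)},\qquad P_N(E)-P(E)\le\sqrt{\eta P_N(E)}$$
hold for all its members $E$, except with probability at most $8(2N+1)^Ve^{-N\eta/4}$ [2, Theorem 5.1].

These inequalities imply (4.3) for both $(Q,Q')=(P,P_N)$ and $(P_N,P)$. There is no measurability difficulty: it is enough to use rational $u$ and a countable dense set of $y$, since (4.3) extends to $\mathcal E$ by continuity and Fatou's lemma.

Clearly $P\in\mathcal Q$. By Hoeffding's inequality, $P_N\in\mathcal Q$ except with probability $Ce^{-cN}$. Lemma 4.4 now gives
$$\operatorname{Prob}\{|\theta_N-\theta^*|>C\varepsilon\}\le8(2N+1)^Ve^{-N\varepsilon^\gamma/4}+Ce^{-cN}\qquad(\varepsilon\le\varepsilon_0).$$
Use $N^Ve^{-N\varepsilon^\gamma/8}\le C\varepsilon^{-\gamma V}$ and rescale $\varepsilon$. The almost sure rate follows from the Borel–Cantelli lemma. □

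Finally we show that $\gamma$ cannot be lowered, even with constants that depend on the problem.

**Theorem 4.5.** *Let $m\ge1$, and let $\omega$ be a positive function with $\omega(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There are a single problem satisfying* (H4) *with $n\le8$, a constant $C$, and positive sequences $\varepsilon_k\to0$ and $\beta_k\le\omega(\varepsilon_k)\varepsilon_k^\gamma$, such that*
$$\operatorname{Prob}\{\theta_N\le\theta^*-\varepsilon_k\}\ge\tfrac14e^{-N\beta_k}\quad\text{for all }k\text{ and all }N\ge C/\beta_k.$$

Take $\omega(\varepsilon)=1+|\ln\varepsilon|$. For the resulting problem, no bound $C(\varepsilon)e^{-cN\varepsilon^{\gamma'}}$ with $\gamma'<\gamma$ holds. The choice $N=\lceil C/\beta_k\rceil$ also shows that $\theta_N-\theta^*$ is not $O(N^{-a})$ in probability for any $a>1/\gamma$.

*Proof.* It suffices to find, for all large $k$, a point $x\in S$ and a probability measure $Q$ with
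$$\max_jQ\phi_j(x,\cdot)\le\theta^*-2\varepsilon_k,\quad \sum_j\operatorname{Var}_Q\phi_j(x,\cdot)\le\frac{C\varepsilon_k^2}{2\beta_k},\quad P\Big(\frac{dQ}{dP}-1\Big)^2\le\beta_k. \tag{4.8}$$
Indeed, let $E$ be the event in the theorem. Chebyshev's inequality gives $Q^N(E)\ge1/2$ for $N\ge C/\beta_k$, and the Cauchy–Schwarz inequality gives $Q^N(E)^2\le P^N(E)(1+\beta_k)^N$.

*Case $m=1$.* Take $S=\mathbb R$ and $F_1=\xi$, uniform on $\{0,1\}$. For small $\varepsilon_k$, (4.8) holds with $Q\{\xi=1\}=1/2-4\varepsilon_k$ and $\beta_k=64\varepsilon_k^2$.

*A common construction for $m\ge2$.* Let $\sigma_0=1$ and $\pi_0=1/4$. Choose $\sigma_k$ recursively, sufficiently large in terms of the earlier choices, and in particular with
$$\sigma_k\ge100\sigma_{k-1},\qquad \pi_{k-1}\sigma_k^2\ge1.$$
In each case below we define probabilities $\pi_k\le\pi_{k-1}/\sigma_k^2$ and decreasing numbers $\rho_k\in(0,1]$. Put
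$$t_k=\sigma_k/\rho_{k-1},\qquad u_k=1/(4t_k),\qquad \varepsilon_k=u_k/4.$$
The ratio $\beta_k/\varepsilon_k^\gamma$ will depend only on $\sigma_1,\dots,\sigma_{k-1}$. A large $\sigma_k$ therefore ensures $\beta_k\le\omega(\varepsilon_k)\varepsilon_k^\gamma$.

Let $\zeta=l$ with probability $\pi_l$ for $l\ge0$, and let $\zeta=*$ with the remaining probability, which exceeds $1/2$. Define
$$A_1=s-\rho_lt,\qquad A_2=1-s/\sigma_{l+1}\qquad\text{if }\zeta=l,$$
and $A_1=A_2=0$ if $\zeta=*$. Put $\Psi=(A_1)_+^2+(A_2)_+^2$ and $H(t,s)=\mathbb E[\Psi]$. For $t\ge1$ and $u\ge0$, (2.1) gives
$$\chi(u,t)\le2ut,\qquad \chi(u,t)<1\ \Longrightarrow\ ut<1. \tag{4.9}$$

*Case $m=2$.* Let $\pi_k=4\pi_{k-1}/\sigma_k^3$ for $k\ge1$ and $\rho_k=\pi_k/32$ for $k\ge0$. For $(t,s,u,v_1,v_2)\in S=[32,\infty)\times\mathbb R\times\mathbb R_+^3$, put
$$F_1=(0,\,1-u,\,0,\,-A_1,\,-A_2),\qquad F_2=(0,0,t,0,0).$$
Then $2\phi_1\ge(1-u)^2+\Psi$, with equality when $v_1=v_2=0$, and $2\phi_2=\chi(u,t)$.

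We claim that $H(t,s)\ge2/t$. If $s\le\sigma_1/2$, then $H\ge\pi_0/4=1/16$. Otherwise $\sigma_k/2\le s\le\sigma_{k+1}/2$ for some $k\ge1$, and one of the following applies:

- if $t\ge8/\pi_k$, then $H\ge\pi_k/4$;
- if $t\le t_k/4$, then $H\ge\pi_{k-1}\sigma_k^2/16\ge1/16$;
- if $t_k/4<t<8/\pi_k$, then $\rho_kt\le1/4$ and $H\ge\pi_k\sigma_k^2/16=8/t_k$.

This proves the claim. By (4.9), $2\phi_2<1$ implies $2\mathbb E[\phi_1]\ge1-2u+2/t>1$. So $\theta^*\ge1/2$.

Take $x=(t_k,\sigma_k,u_k,0,0)$, and let $Q$ be $P$ conditioned on $\zeta\notin\{k,k+1,\dots\}$. Under $Q$ we have $\Psi=0$, and both residuals are constants not exceeding $(1-u_k)/2$. The removed event has probability at most $2\pi_k$. Thus (4.8) holds with $\beta_k=4\pi_k$, and $\beta_k/\varepsilon_k^3$ does not depend on $\sigma_k$.

*Case $m\ge3$.* By repeating a criterion we may assume $m=3$. Let
$$\pi_k=\pi_{k-1}/\sigma_k^2,\qquad \rho_0=1,\qquad \rho_k=\rho_{k-1}/(64\sigma_k^2).$$
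Choose smooth $\varphi,\tilde\varphi:\mathbb R\to[0,1]$ supported in $(1,4)$, with $\varphi(2)=1$ and $\tilde\varphi=1$ on the support of $\varphi$. Define
$$g_1(w)=\sum_{k\ge k_0}\frac{u_k}2\tilde\varphi(4^kw),\qquad g_2(w)=-\sum_{k\ge k_0}\frac{\pi_{k-1}}2\varphi(4^kw).$$
In each sum the supports are disjoint, and $64^k(u_k+\pi_{k-1})\to0$. So for large $k_0$ both functions are $C^3$, vanish on $[1,\infty)$, and satisfy $|g_j'''|\le2$.

Let $X_j$ and $Y_j$ be independent of $\zeta$, with densities $(-g_j''')_+/2$ and $(g_j''')_+/2$ on $(0,1]$ and their remaining mass at $0$. Taylor's formula at $1$ gives
$$g_j(w)=\mathbb E\big[(X_j-w)_+^2-(Y_j-w)_+^2\big]\qquad(w\ge0).$$
For $(t,s,s',u,w,v_1,v_2,v_3)\in S=[1,\infty)\times\mathbb R^2\times\mathbb R_+^5$, put
$$\begin{aligned}
F_1&=\big(0,\ 1-u,\ \sqrt{1-Y_1^2},\ 0,\ Y_1,\ 0,\ 0,\ w-X_1\big),\\
F_2&=\big(0,\ 1,\ \sqrt{1-Y_2^2},\ 0,\ Y_2,\ -A_1,\ -A_2,\ w-X_2\big),\\
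F_3&=(0,0,1,t,0,0,0,0).
\end{aligned}$$
By (2.1), each residual is smallest at $v_1=v_2=v_3=0$. There the functions $f_j:=2\mathbb E[\phi_j]-1$ are
$$f_1=(1-u)^2+g_1(w),\qquad f_2=1+H(t,s)+g_2(w),\qquad f_3=\chi(u,t).$$

We first show that $\theta^*\ge1$. Suppose that all $f_j<1$. Then $g_2(w)<0$, so for some $k$ we have $g_2(w)\ge-\pi_{k-1}/2$ and $g_1(w)=u_k/2$. Now $f_1<1$ gives $u>u_k/4$, and (4.9) gives $t<16t_k$. Hence $\rho_kt/\sigma_k\le b:=1/(4\sigma_k^2)$, and
$$H\ge\pi_{k-1}\Big[\Big(1-\frac s{\sigma_k}\Big)_+^2+\Big(\frac s{\sigma_k}-b\Big)_+^2\Big]+\pi_k\Big(1-\frac s{\sigma_{k+1}}\Big)_+^2.$$
If $s\ge3\sigma_k$, the bracket is at least $1$. Otherwise the bracket is at least $(1-b)^2/2\ge1/2-b$, and the last term is at least $\pi_k/4=b\pi_{k-1}$. In both cases $H\ge\pi_{k-1}/2$, so $f_2\ge1$, a contradiction.

Now take $x=(t_k,\sigma_k/2,0,u_k,2\cdot4^{-k},0,0,0)$. Then $f_1\le1-u_k$ and $f_3\le1/2$. Moreover,

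- $\Psi=0$ if $\zeta=*$ or $\zeta\le k-2$;
- $\Psi=1/4$ if $\zeta=k-1$;
- $\sigma_k^2/16\le\Psi\le\sigma_k^2/4+1$ if $\zeta\ge k$.

Since $\sum_{l>k}\pi_l\le2\pi_k/\sigma_{k+1}^2$, we get $H\le\pi_{k-1}/2+2\pi_k$. Thus $f_2\le1+2\pi_k\le1+u_k$ when $\sigma_k$ is large.

Let $\delta=32u_k/\pi_{k-1}$, which is less than $1$ when $\sigma_k$ is large. Obtain $Q$ by moving mass $\delta\pi_k$ from $\{\zeta=k\}$ to $\{\zeta=*\}$, keeping the other variables independent of $\zeta$ with the same law. This leaves $f_1$ and $f_3$ unchanged and lowers $f_2$ by at least $\delta\pi_k\sigma_k^2/16=2u_k$. So the first condition in (4.8) holds. The third holds with
$$\beta_k=2\delta^2\pi_k=\frac{2^{15}\varepsilon_k^2}{\pi_{k-1}\sigma_k^2}.$$
The variances are at most an absolute constant times $1+\pi_k\sigma_k^4\le2\pi_{k-1}\sigma_k^2$, which gives the second condition. Finally, $\sigma_k\varepsilon_k=\rho_{k-1}/16$, so $\beta_k/\varepsilon_k^4$ does not depend on $\sigma_k$. □
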